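\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\RRR}{\mathbb{R}}
\newcommand{\CCC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Finiteness and near-finiteness of analytic\\ latent variable models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model for $p$ observed variables is finite if membership can be decided from marginals whose size does not depend on $p$. We study this property for all models in which each variable has its own parameter of fixed dimension and the marginal features of a fixed order are analytic in these parameters, subject to a tameness (o-minimality) assumption. If all marginals of a sufficiently large size $N$ belong to such a model, then the model holds exactly after a fraction $O(\log N/N)$ of the variables is removed. No identifiability is assumed. For complex polynomial parametrizations nothing has to be removed: the image itself, and not only its Zariski closure, is finite. Over the reals we give two sufficient conditions for the same conclusion. One of them covers factor analysis with equality restrictions on the loadings of each variable, as well as mixtures of factor analyzers. Factor analysis with non-negative loadings is finite only for at most two factors, and the three-factor case shows that our rate is optimal up to the logarithm.
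\end{abstract}

\section{Introduction}
\label{sec:introduction}

Suppose a latent variable model is to be checked on $p$ variables, where $p$ is so large that only small groups of variables can be examined. For complete independence of normal variables nothing is lost by looking at pairs, and the high-dimensional test of \citet{schott} rests on this fact. \citet{dx} asked which other models might admit such methods and proposed finiteness as the relevant property. They proved it for factor analysis with one and two factors, where groups of four and six variables suffice.

Which models are finite, and how much can go wrong in a model that is not? The general results known to us concern Zariski closures. They disregard inequalities and require a polynomial parametrization. In this paper we treat the models themselves and allow analytic parametrizations.

Fix an integer $d\ge 1$, non-empty sets $H\subseteq\RRR^a$ and $\Theta\subseteq U\subseteq\RRR^b$ with $U$ open, and a map $f:H\times U^d\to\RRR^e$. An \emph{array} $y$ on the variables $V=[p]=\{1,\dots,p\}$ assigns a vector $y_{j_1\dots j_d}\in\RRR^e$ to each $d$-tuple of distinct variables. A \emph{solution} on $A\subseteq V$ consists of a shared parameter $\eta\in H$ and individual parameters $\theta_j\in\Theta$, $j\in A$, such that
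\begin{equation}
\label{eq:model}
y_{j_1\dots j_d}=f(\eta,\theta_{j_1},\dots,\theta_{j_d})
\quad\text{for all distinct } j_1,\dots,j_d\in A .
\end{equation}
If there is a solution on $A$, we say that $A$ \emph{fits}. The model $(H,\Theta,f)$ is \emph{finite} if there is an $N$ such that, for every $p$ and every array, $V$ fits as soon as all sets of at most $N$ variables fit.

We call the model \emph{analytic} if $f(\eta,\cdot)$ is analytic on $U^d$ for each $\eta$, and $H$, $\Theta$, $U$ and $f$ are definable. Throughout, \emph{definable} refers to the structure $\RRR_{\rm an,exp}$. A definable set is thus described by a first-order formula involving polynomial inequalities, the exponential function, and analytic functions restricted to compact boxes. In particular, every polynomial map on semi-algebraic parameter sets gives an analytic model.

Factor analysis with $m$ factors has $d=2$, $\theta_j=(\gamma_j,\delta_j)\in\RRR^m\times(0,\infty)$ and
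\[
y_{ij}=(\sigma_{ii},\sigma_{ij})=(\delta_i+\gamma_i^t\gamma_i,\;\gamma_i^t\gamma_j).
\]
Other examples are the $d$-way tables of latent class models and covariances $s_is_j\exp(-\|x_i-x_j\|^2)$ with unknown locations $x_j$. So are the $d$-way tables of multidimensional logistic item response models with bounded item parameters and a fixed, compactly supported trait distribution. Our main result says that every analytic model is nearly finite.

\begin{theorem}
\label{thm:main}
For every analytic model there are constants $N_0$ and $C$ with the following property. Let $N\ge N_0$, let $p$ be arbitrary, and let $y$ be an array on $[p]$ in which all sets of at most $N$ variables fit.
\begin{enumerate}
\item[(i)] Some set of at least $(1-C\log N/N)\,p$ variables fits.
\item[(ii)] There is a collection of at most $C$ fitting sets such that every set of at most $d$ variables is contained in one of them.
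\item[(iii)] Let $0<\eps,\alpha\le 1/2$, and suppose that no set of more than $(1-\eps)p$ variables fits. Then a sample of $n\ge C\eps^{-1}\log(1/(\eps\alpha))$ variables, drawn independently and uniformly, fails to fit with probability at least $1-\alpha$.
\end{enumerate}
\end{theorem}

Fit is exact in all three statements, and no compactness, genericity or identifiability is assumed. The loss of variables in (i) cannot be avoided. For three factors with non-negative loadings, a fraction $1/(8N)$ may have to be removed (Example~\ref{ex:nonneg}). Over the complex numbers, where we use the same definitions, there is no loss.

\begin{theorem}
\label{thm:complex}
If $H\subseteq\CCC^a$ and $\Theta\subseteq\CCC^b$ are constructible and $f$ is a complex polynomial map, then the model $(H,\Theta,f)$ is finite.
\end{theorem}

For statistics, Theorem~\ref{thm:main} limits what a procedure based on small marginals can overlook, and the limit is uniform in $p$. The theorem concerns population quantities. We do not study sampling distributions.

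Section~\ref{sec:approach} describes our approach. We prove Theorem~\ref{thm:main} in Section~\ref{sec:real} and Theorem~\ref{thm:complex} in Section~\ref{sec:complex}. Section~\ref{sec:exact} gives conditions under which a real model loses no variables. Section~\ref{sec:conclusion} discusses related work and contains the counterexamples.

\section{Approach to the problem}
\label{sec:approach}

A \emph{definable family} is the family of fibers of a definable subset of a product of two Euclidean spaces. The structure $\RRR_{\rm an,exp}$ is o-minimal and has analytic cell decomposition \citep{vdm}. We use two consequences; for the second see \citet[Chapter 5]{vdd}.
\begin{itemize}
\item[(D1)] Every definable family $(C_u)$ can be written as $C_u=C_u^1\cup\dots\cup C_u^c$, with finitely many definable families $(C_u^i)$ whose members are empty or connected analytic submanifolds. In particular, the finite members of $(C_u)$ have bounded cardinality.
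\item[(D2)] Every definable family has finite Vapnik--Chervonenkis (VC) dimension.
\end{itemize}

The arguments of \citet{dx} rest on the vanishing of minors. An analytic kernel need not have finite rank, so we need a substitute. A \emph{ladder} of length $\ell$ in a family of sets consists of points $x_1,\dots,x_\ell$ and members $E_1,\dots,E_\ell$ of the family such that
\[
x_s\in E_t \quad (s<t), \qquad x_t\notin E_t \quad (t\le\ell).
\]
For a family of linear hyperplanes, a ladder amounts to a non-singular triangular matrix. Families without long ladders are known in model theory as equations \citep{ps}. The next lemma is a uniform version of the familiar chain condition for definable analytic zero sets.

\begin{lemma}
\label{lem:ladder}
Let $g:X\times W\to\RRR^n$ be definable, where $X$ is open and $g(\cdot,w)$ is analytic for each $w\in W$. Then the ladders in $X$ for the sets $Z_w=\{x\in X: g(x,w)=0\}$ have bounded length.
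\end{lemma}

\begin{proof}
We prove the following by induction on $k$. If $(C_u)$ is a definable family of subsets of $X$ of dimension at most $k$, then the ladders whose points lie in a single $C_u$ have bounded length. For $k=-1$ the sets are empty and there is nothing to show.

Let $k\ge0$. A subsequence of a ladder is a ladder. By (D1) and the pigeonhole principle, we may therefore assume that each non-empty $C_u$ is a connected analytic manifold. Consider a ladder of length $\ell$ in $C_u$ with last set $Z_w$. Then $C_u\cap Z_w$ contains $x_1,\dots,x_{\ell-1}$ but not $x_\ell$. By the identity theorem it has empty interior in $C_u$, and so its dimension is less than $k$. The sets $C_u\cap Z_w$ with $C_u\not\subseteq Z_w$ form a definable family. The induction hypothesis for this family bounds $\ell-1$.
\end{proof}

Let $R$ be a symmetric $d$-ary relation on a set $Z$. A \emph{probe} is a tuple $w\in Z^{d-1}$, and we write $E(w)=\{z\in Z: R(z,w)\}$. A set $Q\subseteq Z$ is a \emph{clique} if $R$ holds on all of $Q^d$, including tuples with repetitions.

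\begin{lemma}
\label{lem:clique}
If the sets $E(w)$ admit no ladder of length $h$, then every non-empty clique is contained in a clique of the form $E(w_1)\cap\dots\cap E(w_h)$.
\end{lemma}

\begin{proof}
Let $Q$ be a non-empty clique, and let $\bar Q$ be the intersection of all sets $E(w)$ that contain $Q$. There is at least one such set, as we may take $w\in Q^{d-1}$.

We claim that $R$ holds on $\bar Q^r\times Q^{d-r}$ for $0\le r\le d$. This is clear for $r=0$. If it is true for some $r<d$, then $Q\subseteq E(w)$ for every $w\in\bar Q^r\times Q^{d-r-1}$. Hence $\bar Q\subseteq E(w)$ for these $w$, which is the claim for $r+1$. Thus $\bar Q$ is a clique.

Start from $Z$ and intersect successively with sets $E(w)\supseteq Q$, each time making the intersection strictly smaller, until $\bar Q$ is reached. At each step record a point that is removed. Read backwards, these points and sets form a ladder. So there are fewer than $h$ steps. Adding or repeating probes with $E(w)\supseteq Q$, we obtain exactly $h$ probes.
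\end{proof}

Now fix an analytic model and an array $y$ on $V=[p]$. A \emph{point} is a pair $(j,\theta)\in V\times\Theta$. For $\eta\in H$, let the relation $R_\eta$ hold for the points $(j_1,\theta_1),\dots,(j_d,\theta_d)$ if two of the $j_r$ coincide, or if
\[
f(\eta,\theta_\pi)=y_{j_{\pi(1)}\dots j_{\pi(d)}}
\quad\text{for every permutation $\pi$ of $[d]$}.
\]
Here $\theta_\pi=(\theta_{\pi(1)},\dots,\theta_{\pi(d)})$. The relation is symmetric, and we write $E_\eta(w)$ for the associated sets. The points $(j,\theta_j)$ of a solution form a clique. Conversely, from a clique we obtain a solution by choosing one point over each variable that occurs in it. Hence, a set of variables fits if and only if it is the projection to $V$ of a clique for some $R_\eta$.

Lemma~\ref{lem:ladder} does not apply to $R_\eta$ directly, because the entries of $y$ are arbitrary. On a fitting set, however, they are values of $f$. For $x_r=(j_r,\theta_r,\bar\theta_r)\in\RRR\times U\times U$ and $\eta,\bar\eta\in H$, define
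\[
g(x_1,\dots,x_d;\eta,\bar\eta)=\prod_{r<s}(j_r-j_s)\cdot
\Bigl(f(\eta,\theta_\pi)-f(\bar\eta,\bar\theta_\pi)\Bigr)_{\pi}.
\]
This definable map depends only on the model and is analytic in $x_1$. Suppose $(\bar\eta,\bar\theta)$ is a solution on $S\subseteq V$. Lift each point $z=(j,\theta)$ with $j\in S$ to $\bar z=(j,\theta,\bar\theta_j)$, and lift probes entry by entry. For all points $z$ and probes $w$ over $S$, we then have
\begin{equation}
\label{eq:lift}
z\in E_\eta(w)\iff g(\bar z,\bar w;\eta,\bar\eta)=0 .
\end{equation}
Thus a small configuration that is impossible for $g$ is also impossible for any array whose small marginals fit. Ladders are the first instance.

\begin{lemma}
\label{lem:transfer}
There is an integer $h$, depending only on the model, with the following property. If all sets of at most $dh$ variables fit, then the family of all sets $E_\eta(w)$, with both $\eta$ and $w$ varying, has no ladder of length $h$.
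\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ladder}, choose $h$ such that the zero sets of $g$ in its first argument have no ladder of length $h$. A ladder of length $h$ for the sets $E_\eta(w)$ involves at most $dh$ variables. Take a solution on these variables and lift the ladder. By (\ref{eq:lift}), the result is a ladder for $g$, which is impossible.
\end{proof}

\section{Real analytic models}
\label{sec:real}

Let $\mathcal F$ be the collection of inclusion-maximal fitting subsets of $V$. The dimension of the parameter space grows with $p$. Nevertheless, the complexity of $\mathcal F$ stays bounded when small marginals fit.

\begin{lemma}
\label{lem:vc}
There are integers $N_1$ and $v$, depending only on the model, such that $\mathcal F$ has VC dimension at most $v$ whenever all sets of at most $N_1$ variables fit.
\end{lemma}

\begin{proof}
Take $h$ from Lemma~\ref{lem:transfer}. The sets
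\begin{equation}
\label{eq:family}
\bigl\{(j,\bar\theta)\in\RRR\times\Theta:\ \exists\,\theta\in\Theta\ \ \forall s\in[h]\ \ 
g\bigl((j,\theta,\bar\theta),\bar w_s;\eta,\bar\eta\bigr)=0\bigr\},
\end{equation}
indexed by $\eta,\bar\eta\in H$ and $\bar w_1,\dots,\bar w_h\in(\RRR\times U\times U)^{d-1}$, form a definable family. Let $v$ be its VC dimension, which is finite by (D2). Put $N_1=v+1+2^{v+1}dh$.

Let $A\in\mathcal F$. By Lemmas~\ref{lem:clique} and~\ref{lem:transfer}, the points of a solution on $A$ lie in a clique $E_\eta(w_1)\cap\dots\cap E_\eta(w_h)$. The projection of this clique fits and contains $A$. By maximality it equals $A$.

Suppose that $\mathcal F$ shatters a set $T$ of $v+1$ variables. Choose $2^{v+1}$ members of $\mathcal F$ that cut out all subsets of $T$, and represent each by $h$ probes as above. Let $S$ consist of $T$ and the variables in these probes. Then $|S|\le N_1$, so there is a solution $(\bar\eta,\bar\theta)$ on $S$. By (\ref{eq:lift}), a variable $j\in T$ belongs to one of the chosen sets if and only if $(j,\bar\theta_j)$ belongs to the corresponding set (\ref{eq:family}). The family (\ref{eq:family}) therefore shatters $v+1$ distinct points, a contradiction.
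\end{proof}

We need the $\eps$-net theorem \citep{hw,behw}. It states that for each $v$ there is a constant $c_v$ with the following property. Consider a set system of VC dimension at most $v$ on a finite probability space, and let $0<\eps,\alpha\le1/2$. Then, with probability at least $1-\alpha$, an independent sample of size $n\ge c_v\eps^{-1}\log(1/(\eps\alpha))$ meets every set of the system that has measure at least $\eps$.

We also use that complementation preserves the VC dimension, and that the dual system and its $d$-fold intersections have VC dimension bounded in terms of $v$ and $d$ \citep[Section 10.3]{mat}. The passage from (i) to (ii) below follows the method of \citet{ak}; see also \citet{mat04}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $N_0\ge N_1$ and $C_1=\max\{c_v,2\}$. A set of variables fails to fit if and only if it meets $V\setminus A$ for every $A\in\mathcal F$. Under the assumption of (iii), all these complements have uniform measure at least $\eps$. So (iii) follows from Lemma~\ref{lem:vc} and the $\eps$-net theorem.

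Next, let $\mu$ be any probability measure on $V$, and put $\eps=C_1\log N/N$. If $N_0$ is large enough, then $\eps\le 1/(2d)$ and $c_v\eps^{-1}\log(2/\eps)\le N$. Hence some set of at most $N$ variables meets every complement $V\setminus A$ of measure at least $\eps$. This set fits, and so it is contained in some $A\in\mathcal F$. It follows that $\mu(A)>1-\eps$. The uniform measure gives (i).

We have just seen that for every $\mu$ some $A\in\mathcal F$ has $\mu(A)\ge 1-1/(2d)$. By the minimax theorem, there is a probability measure $\nu$ on $\mathcal F$ such that
\[
\nu\{A: j\in A\}\ge 1-1/(2d)\quad\text{for every } j\in V.
\]
For $1\le|I|\le d$, the set $\mathcal F_I=\{A\in\mathcal F: I\subseteq A\}$ then has measure at least $1/2$. The sets $\mathcal F_I$ are $d$-fold intersections in the dual system, so their VC dimension is bounded in terms of the model. By the $\eps$-net theorem, a subcollection of $\mathcal F$ of bounded size meets every $\mathcal F_I$. This proves (ii). Finally, let $C$ be the larger of this bound and $C_1$.
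\end{proof}

The same description of fitting sets shows that exact membership can be decided in polynomial time, even when the model is not finite.

\begin{corollary}
\label{cor:time}
Fix an analytic model in which $H$, $\Theta$ and the graph of $f$ are semi-algebraic and defined over $\mathbb Q$. Given a rational array, one can decide whether $V$ fits in time polynomial in the length of the input.
\end{corollary}

\begin{proof}
First check all sets of at most $dh$ variables, using fixed quantifier-free formulas. Suppose that they all fit. By Lemmas~\ref{lem:clique} and~\ref{lem:transfer}, $V$ fits if and only if some set $Q=E_\eta(w_1)\cap\dots\cap E_\eta(w_h)$ is a clique that projects onto $V$.

Enumerate the $p^{(d-1)h}$ choices for the variables in the probes. The remaining unknowns are $\eta$ and the parameters in the probes, a bounded number of reals. We require that $Q$ have a point over each variable, and that for each $d$-tuple of variables all choices of points of $Q$ over it satisfy $R_\eta$. Each of these $p+p^d$ conditions arises by substituting entries of $y$ into one of finitely many formulas, whose quantifiers can be eliminated in advance. What remains is an existential sentence in a bounded number of real unknowns, with $O(p^d)$ polynomials of bounded degree. Such sentences are decidable in polynomial time \citep{renegar}.
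\end{proof}

\section{Complex polynomial models}
\label{sec:complex}

Over $\CCC$, a Helly property takes the place of the $\eps$-net theorem. In model-theoretic terms, the next lemma says that algebraically closed fields do not have the finite cover property \citep{keisler}. We include a proof. A \emph{constructible family} is the family of fibers of a constructible set.

\begin{lemma}
\label{lem:helly}
For every constructible family $(S_x)$ of subsets of $\CCC^n$ there is an integer $K$ such that every finite subfamily with empty intersection contains at most $K$ sets with empty intersection.
\end{lemma}

\begin{proof}
We prove a stronger claim by induction on $k$. Let $(C_u)$ be a constructible family of sets of dimension at most $k$. If finitely many of the $S_x$ have no common point in $C_u$, then a bounded number of them have none. The case $k=-1$ is trivial.

By B\'ezout's inequality, the closures of the sets $C_u$ have at most $c$ irreducible components, for some $c$ independent of $u$. Let $Y$ be such a component. Finitely many dense constructible subsets of $Y$ have a common point, and $C_u\cap Y$ is dense in $Y$. So one of the given sets $S_x$ is not dense in $Y$. Choosing one for each component, we obtain a set $C_u\cap S_{x_1}\cap\dots\cap S_{x_c}$ of dimension less than $k$. All sets of this form and of dimension less than $k$ make up a constructible family, to which the induction hypothesis applies.
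\end{proof}

An \emph{obstruction} is a set of variables that does not fit although all its proper subsets do. Subsets of fitting sets fit, so a model is finite if and only if its obstructions have bounded size.

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
We first construct a family that depends only on the model. Let $X=\CCC\times\Theta^{d+1}$ and $Z=X\times\Theta$. For $\eta\in H$ and $\kappa=(\eta^1,\dots,\eta^{d+1})\in H^{d+1}$, define a symmetric relation $R_{\eta,\kappa}$ on $Z$ as follows. It holds for $(x_1,\theta_1),\dots,(x_d,\theta_d)$, where $x_r=(j_r,\theta_r^1,\dots,\theta_r^{d+1})$, if
\begin{equation}
\label{eq:complex}
\prod_{r<s}(j_r-j_s)\prod_{r}(j_r-k)\cdot
\bigl(f(\eta,\theta_\pi)-f(\eta^k,\theta^k_\pi)\bigr)=0
\end{equation}
for all $k\in[d+1]$ and all permutations $\pi$. Identify $\CCC$ with $\RRR^2$. By Lemma~\ref{lem:ladder}, there is an $h$ such that none of these relations has a ladder of length $h$.

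For $x\in X$, let $S_{x,\kappa}$ be the set of all $(\eta,w_1,\dots,w_h)\in H\times(Z^{d-1})^h$ such that $E(w_1)\cap\dots\cap E(w_h)$, formed with $R_{\eta,\kappa}$, is a clique that contains $(x,\theta)$ for some $\theta\in\Theta$. By Chevalley's theorem, these sets form a constructible family. Let $K$ be its constant from Lemma~\ref{lem:helly}.

Now let $V=[p]$ be an obstruction with $p>d$. For each $k\in[d+1]$, choose a solution $(\eta^k,\theta^k)$ on $V\setminus\{k\}$, and choose $\theta^k_k\in\Theta$ arbitrarily. This determines $\kappa$ and labels $\xi_j=(j,\theta_j^1,\dots,\theta_j^{d+1})\in X$ for $j\in V$.

A $d$-tuple of distinct variables omits at least one $k\in[d+1]$. For each omitted $k$, the subtracted term in (\ref{eq:complex}) is the corresponding entry of $y$. For the other values of $k$ the equation is trivial. Hence $R_{\eta,\kappa}$ holds for points $(\xi_j,\theta)$ exactly when the relation $R_\eta$ of Section~\ref{sec:approach} holds for the corresponding points $(j,\theta)$. We claim that, for non-empty $A\subseteq V$,
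\[
A \text{ fits}\iff \bigcap_{j\in A}S_{\xi_j,\kappa}\ne\emptyset .
\]
Indeed, a solution on $A$ gives a clique in $Z$, and Lemma~\ref{lem:clique} provides an element of the intersection. Conversely, an element of the intersection gives a clique with a point $(\xi_j,\theta_j)$ for each $j\in A$, and these points form a solution.

The $p$ sets $S_{\xi_j,\kappa}$ thus have empty intersection, whereas any $p-1$ of them meet. Therefore $p\le K$.
\end{proof}

\section{Exact finiteness over the reals}
\label{sec:exact}

\citet{dx} glue representations of submatrices by showing that they are close to unique. Ladders allow us to carry out this idea in general. We use the following observation. Suppose that $A$ does not fit and that $(\eta,\theta)$ is a solution on $A\setminus\{i\}$. For every $\vartheta\in\Theta$, setting $\theta_i=\vartheta$ violates an equation in (\ref{eq:model}). So there is a probe $w$, made of points of the solution, such that
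\begin{equation}
\label{eq:witness}
(i,\vartheta)\notin E_\eta(w),\qquad (j,\theta_j)\in E_\eta(w)\quad\text{for all } j\in A\setminus\{i\}.
\end{equation}

Our first condition concerns the array. It asks that each individual parameter be identified, up to finitely many values, with the help of a few anchor variables.

\begin{theorem}
\label{thm:anchor}
For every analytic model and every $k$ there is an $N$ with the following property. Let $y$ be an array and let $B\subseteq V$ have at most $k$ elements. Suppose that, for each $j\notin B$, the solutions on $B\cup\{j\}$ give only finitely many values to $\theta_j$. If all sets of at most $N$ variables fit, then $V$ fits.
\end{theorem}

\begin{proof}
The set of values of $\theta_j$ belongs to one of finitely many definable families, indexed by the restriction of $y$ to $B\cup\{j\}$. By (D1), it has at most $c$ elements, where $c\ge1$ depends only on the model and on $k$. Take $h$ from Lemma~\ref{lem:transfer} and put $N=dh+k+(2c)^h$.

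Suppose $V$ does not fit, and let $A$ be minimal among the non-fitting sets that contain $B$. Then $I_0=A\setminus B$ has more than $(2c)^h$ elements. For each $i\in I_0$, choose a solution $(\eta^i,\theta^i)$ on $A\setminus\{i\}$. For $s=1,\dots,h$ in turn, pick $i_s\in I_{s-1}$. By the pigeonhole principle, there are $\vartheta_s\in\Theta$ and $I_s\subseteq I_{s-1}\setminus\{i_s\}$ with $|I_s|\ge|I_{s-1}|/(2c)$ such that $\theta^i_{i_s}=\vartheta_s$ for all $i\in I_s$.

For $s<t$, the point $(i_s,\vartheta_s)$ belongs to the solution on $A\setminus\{i_t\}$. Apply (\ref{eq:witness}) to this solution with $\vartheta=\vartheta_t$, for each $t$. We obtain a ladder of length $h$, contrary to Lemma~\ref{lem:transfer}.
\end{proof}

The second condition concerns the model. It permits a continuous indeterminacy, such as rotation of factors, provided that the restrictions on the parameters constrain it only through equations.

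\begin{theorem}
\label{thm:gauge}
Consider an analytic model. Let $\tau:L\times U\to U$ and $\chi:L\times U\to\RRR$ be definable and analytic in their second argument, and let $t$ be a non-negative integer. Assume the following.
\begin{enumerate}
\item[(a)] For any two solutions $(\eta,\theta)$ and $(\eta',\theta')$ of the same array on the same set, there is a $\lambda\in L$ such that $\theta_j'=\tau(\lambda,\theta_j)$ for all but at most $t$ variables $j$.
\item[(b)] For $\lambda\in L$ and $\theta\in\Theta$, we have $\tau(\lambda,\theta)\in\Theta$ if and only if $\chi(\lambda,\theta)=0$.
\end{enumerate}
Then the model is finite.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ladder}, there is an $\ell$ such that the zero sets of the maps
\begin{equation}
\label{eq:gauge}
(j,\theta,\bar\theta)\mapsto\Bigl(\chi(\lambda,\theta),\
g\bigl((j,\tau(\lambda,\theta),\bar\theta),\bar w;\eta,\bar\eta\bigr)\Bigr),
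\end{equation}
indexed by $(\lambda,\bar w,\eta,\bar\eta)$, have no ladder of length $\ell$.

Suppose $V=[p]$ is an obstruction with $p>(2t+1+d)\ell$. For each $i$, choose a solution $(\eta^i,\theta^i)$ on $V\setminus\{i\}$. For $i<p$, condition (a) on $V\setminus\{i,p\}$ gives $\lambda_i\in L$ and a set $X_i\subseteq V\setminus\{i,p\}$ with $|X_i|\le t$ such that
\[
\theta^i_j=\tau(\lambda_i,\theta^p_j)\quad\text{for all } j\notin X_i\cup\{i,p\}.
\]
Join each $i<p$ to the elements of $X_i$. Every subgraph of the resulting graph has a vertex of degree at most $2t$, so the graph is $(2t+1)$-colorable. It therefore has an independent set $I\subseteq[p-1]$ of size $\ell$.

For $i\in I$, choose a probe $w_i$ from the points of the $i$th solution as follows. If $\chi(\lambda_i,\theta_i^p)=0$, then $\vartheta=\tau(\lambda_i,\theta^p_i)$ lies in $\Theta$, and we take $w_i$ from (\ref{eq:witness}). Otherwise the choice is arbitrary.

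The set $I$ and these probes involve at most $d\ell<p$ variables, on which there is a solution $(\bar\eta,\bar\theta)$. Consider the map (\ref{eq:gauge}) with index $(\lambda_i,\bar w_i,\eta^i,\bar\eta)$. By (b) and (\ref{eq:lift}), it vanishes at $(j,\theta_j^p,\bar\theta_j)$ for $j\in I\setminus\{i\}$, but not for $j=i$. This gives a ladder of length $\ell$, a contradiction.
\end{proof}

\begin{corollary}
\label{cor:cfa}
Fix $m,r\ge1$ and a non-empty semi-algebraic set $H$ of positive definite $m\times m$ matrices. There is an $N$ such that the following holds for all $p\ge N$ and all polynomials $q_1,\dots,q_p$ on $\RRR^m$ of degree at most $r$. A symmetric $p\times p$ matrix can be written as
\[
\Sigma=\Delta+\Gamma\Phi\Gamma^t,
\]
with $\Delta$ diagonal and positive definite, $\Phi\in H$, and rows $\gamma_j^t$ of $\Gamma$ that satisfy $q_j(\gamma_j)=0$, if and only if each $N\times N$ principal submatrix can be so written, with the polynomials $q_j$ of its own variables.
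\end{corollary}

\begin{proof}
Let $\theta=(\gamma,\delta,q)$, where $q$ is a polynomial of degree at most $r$, and let $\Theta$ be given by $\delta>0$ and $q(\gamma)=0$. Put
\[
f(\Phi,\theta,\theta')=(q,\ \delta+\gamma^t\Phi\gamma,\ \gamma^t\Phi\gamma').
\]
For $M\in\RRR^{m\times m}$, let $\tau(M,\theta)=(M\gamma,\delta,q)$ and $\chi(M,\theta)=q(M\gamma)$. Then (b) holds.

Two solutions on at least two variables have the same $q_j$, and $\Delta-\Delta'$ has rank at most $2m$. Outside a set of at most $2m$ variables we thus have $\delta_j=\delta_j'$. There, the vectors $\Phi^{1/2}\gamma_j$ and $\Phi'^{1/2}\gamma_j'$ have the same Gram matrix, so they differ by one orthogonal matrix $O$. Hence (a) holds with $t=2m$ and $M=\Phi'^{-1/2}O\Phi^{1/2}$.
\end{proof}

Several equations can be combined into one $q_j$ by summing squares. The corollary therefore covers prescribed zeros, fixed loadings, and a bound on the number of non-zero loadings of each variable. The set $H$ may describe a structural equation model among the factors.

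A \emph{mixture of $k$ factor analyzers} is a mixture, with positive weights, of $k$ normal distributions from the $m$-factor model. The components need not be distinct.

\begin{corollary}
\label{cor:mfa}
For all $k,m\ge1$ there is an $N$ with the following property. If all $N$-variate marginals of a distribution on $\RRR^p$, $p\ge N$, are mixtures of $k$ factor analyzers, then they are the marginals of a single such mixture on $\RRR^p$.
\end{corollary}

\begin{proof}
Distinct normal distributions are linearly independent \citep{ys}, and any two of them differ in a bivariate marginal. Let $d=4k^2$. Given two mixtures on at least $d$ variables, some $d$ coordinates separate all their distinct components. So if their $d$-variate marginals agree, then they have the same set of components and are equal.

The moments of a $d$-variate mixture determine it and are polynomials in the parameters. Applying Hilbert's basis theorem to differences of moments, as in \citet{bs}, we find finitely many moments that distinguish any two distinct mixtures. Let $f$ list these moments. Here $\eta$ is the vector of weights, and $\theta_j=(\mu_{lj},\gamma_{lj},\delta_{lj})_{l\in[k]}$.

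For two solutions on at least $d$ variables, each component $l$ of the second equals a component $s(l)$ of the first. As in the previous proof, there are orthogonal matrices $O_l$ such that
\[
\theta'_j=(\mu_{s(l)j},\ O_l\gamma_{s(l)j},\ \delta_{s(l)j})_{l\in[k]}
\]
for all but at most $2mk$ variables. Theorem~\ref{thm:gauge} applies with $\lambda=(s,O_1,\dots,O_k)$, $\chi=0$ and $t=\max\{2mk,d\}$. For a suitable $N\ge d$, it yields a mixture on $\RRR^p$ with the given $d$-variate marginals. By the first paragraph, this mixture also has the given $N$-variate marginals.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Small marginals nearly determine membership in every analytic model, and they determine it completely in every complex polynomial model. Our constants are far too large to indicate the smallest marginal size for a particular model.

Finiteness questions for factor analysis go back to \citet{dss}. \citet{draisma} proved finiteness of the Zariski closure for any number of factors, \citet{bd} found generators of the two-factor ideal, and \citet{dk} proved a related theorem for tensors of bounded border rank. The closest general result is that of \citet{defm}. It shows that the Zariski closure of the image of a symmetric polynomial map such as (\ref{eq:model}) is cut out by finitely many orbits of equations. Theorem~\ref{thm:complex} is the corresponding statement for the image, and Theorem~\ref{thm:main} describes what remains of it with inequalities and analytic maps. Polynomial-time results like Corollary~\ref{cor:time} are known for particular models, among them matrices of fixed non-negative rank \citep{agkm} and diagonal plus fixed-rank decompositions \citep{tvz}.

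We do not know whether the logarithm in Theorem~\ref{thm:main}(i) is needed. The first example below shows that nothing more can be gained. Its geometry is adapted from the proof by \citet{moitra} that small submatrices do not determine non-negative rank. The second example shows that analyticity cannot be omitted.

\begin{example}
\label{ex:nonneg}
Consider the covariance matrices $\Delta+\Gamma\Gamma^t$ with $\Delta$ diagonal and positive definite and $\Gamma\in[0,\infty)^{p\times m}$. We show that this model is finite if and only if $m\le2$.

For $m\le2$, vectors with pairwise non-negative inner products can be moved into the non-negative orthant by an orthogonal transformation. The model thus consists of the $m$-factor covariance matrices with non-negative entries, and it is finite by the theorem of \citet{dx}.

Let $m=3$. Given $N\ge1$ and $p\ge 8N$, put $\beta=\pi/(4N)$, $\rho=1/\cos\beta$, $\phi_j=2\pi j/p$ and
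\[
v(\phi)=\bigl(1+\rho\cos(\phi-2\pi s/3)\bigr)_{s=0,1,2}.
\]
Let $\Sigma$ be the identity plus the Gram matrix of $v(\phi_1),\dots,v(\phi_p)$. Since
\[
v(\phi)^tv(\phi')=3+\tfrac32\rho^2\cos(\phi-\phi'),
\]
a common shift of the angles does not change $\Sigma$. The vector $v(\phi)$ is non-negative outside three arcs of length $2\beta$. Because $6N\beta<2\pi$, some shift moves any $N$ given angles out of these arcs. So all sets of at most $N$ variables fit.

Now let $A$ be a fitting set with $|A|\ge7$ and non-negative loadings $\gamma_j$. Any three of the vectors $v(\phi_j)$ are linearly independent. For $i\in A$, choose disjoint triples $B,B'\subseteq A\setminus\{i\}$, so that $\det\Sigma_{B,B'}\ne0$. The minor with rows $B\cup\{i\}$ and columns $B'\cup\{i\}$ vanishes in both Gram matrices, which forces $\|\gamma_i\|=\|v(\phi_i)\|$. This is the uniqueness argument used by \citet{dx}. The Gram matrices are thus equal, and $\gamma_j=Ov(\phi_j)$ for all $j\in A$ and one orthogonal matrix $O$.

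Some row $o^t$ of $O$ has inner product at most $1/\sqrt3$ in absolute value with the unit vector $(1,1,1)^t/\sqrt3$. For this row,
\[
o^tv(\phi)=c_0+c_1\rho\cos(\phi-\phi_*)\quad\text{with}\quad c_0\le1\le c_1
\]
and some angle $\phi_*$. This function is negative on an open arc of length $2\beta$. Hence $A$ omits at least $p/(4N)-1\ge p/(8N)$ variables. The same bound is clear if $|A|\le6$.

For $m>3$, append to $\Sigma$ another $m-3$ diagonal blocks $\bigl(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\bigr)$. All sets of at most $N$ variables still fit. In a global solution, each new block would need a factor on which no variable outside the block loads. At most three factors would remain for $\Sigma$, which is impossible.
\end{example}

\begin{example}
\label{ex:graph}
Let $d=2$ and $\Theta=\RRR^2\times\{0,1\}$. Define the semi-algebraic function $f((x,c),(x',c'))$ to be $1$ if $\|x-x'\|=1$ and $c\ne c'$, and $0$ otherwise. Let $y$ be the adjacency matrix of a graph. A set that induces a forest fits, since its vertices can be placed one at a time without creating unwanted unit distances. Every fitting set induces a bipartite graph.

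For all $N$ and $\eps>0$, there is a graph with no cycle of length at most $N$ in which every independent set contains less than a fraction $\eps/2$ of the vertices \citep{erdos}. For this graph, all sets of at most $N$ variables fit, but no set of at least $\eps p$ variables does.
\end{example}

\end{document}
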